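\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tod}{\xrightarrow{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Small area estimation of extreme value indices\\
under arbitrary correlation and tail dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When heavy-tailed data come from many areas, their extreme value indices can be linked by Gaussian random effects with a given correlation matrix. This study determines the limit distribution of the maximum likelihood estimator in that model for correlation matrices of arbitrary structure. Both the information matrix and the bias due to the Pareto approximation are explicit. If the numbers of exceedances diverge, however slowly or unevenly, the matrix need only satisfy a condition that is necessary for consistent estimation. Two exceedances per area suffice when enough strength can be borrowed from other areas. The estimator is locally asymptotically minimax in the Pareto model. We also allow arbitrary dependence between the observations of different areas, and find the sharp order of the number of exceedances above which this dependence has no effect on the variance estimator. These results extend and correct a theorem of Momoki and Yoshida (2026).
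\end{abstract}

\section{Introduction}\label{S1}

The probability of a rare event under a heavy-tailed distribution is governed by the extreme value index (EVI). The peak-over-threshold (POT) method estimates the EVI by fitting a Pareto distribution to the largest observations, which leads to the estimator of Hill (1975). When the data are divided among many areas, each area supplies few exceedances, and it is natural to share information between areas.

Momoki and Yoshida (2025) did so with a mixed effects model having independent random effects. Momoki and Yoshida (2026), cited below as MY, let the log-EVIs of $J$ areas follow $N_J(\mu\one,\sigma^2D)$ for a known correlation matrix $D$. Their Theorem 1 asserts that the maximum likelihood estimator satisfies
\begin{equation}\label{MY}
\begin{bmatrix}\sqrt{m_0}\,(\hat\mu-\mu)\\ \sqrt J\,(\hat\sigma^2-\sigma^2)\end{bmatrix}
-\begin{bmatrix}h_\mu\\ h_{\sigma^2}\end{bmatrix}
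\tod N\left(0,\begin{bmatrix}\sigma^2&0\\0&2\sigma^4\end{bmatrix}\right),
\qquad m_0=\one^\top D^{-1}\one,
\end{equation}
where $h_\mu$ and $h_{\sigma^2}$ are bias terms. They assume that the numbers of exceedances diverge, have the same order and are $o(J)$, and that the areas are independent given the random effects. The variances in \eqref{MY} are those obtained when the log-EVIs are observed without error. We shall see that they are unattainable under strong correlation, which is where sharing information helps most. Conditional independence is also restrictive, since one storm can produce exceedances in many areas.

For generalized linear mixed models, limit theorems are known for independent groups (Nie 2007; Jiang et al.\ 2022; Maestrini et al.\ 2024) and for crossed random effects (Jiang 2025). For Gaussian processes observed with Gaussian errors, the loss of rate caused by the errors was studied by Chen et al.\ (2000), Sabel and Schmidt-Hieber (2014) and, for a wide class of stationary fields, Castruccio (2026). The preprint arXiv:2612.36936 treats local asymptotic normality for a fractional latent process with non-Gaussian errors. These works rely on Gaussian errors or on a particular covariance structure, and they do not involve the approximation error of the POT method. Daouia et al.\ (2024) and Chen and Zhou (2024) allow tail dependence between samples, but their EVIs are not random.

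The results are arranged as follows. Section \ref{S2} describes the model and the estimator. Section \ref{S3} contains three theorems. Theorem \ref{T1} gives the limit distribution for general $D$, with no balance among the numbers of exceedances and no relation between them and $J$. These numbers may even stay bounded. Theorem \ref{T2} shows that the resulting precision is optimal and that the condition on $D$ is necessary. Theorem \ref{T3} removes conditional independence and permits arbitrary thresholds. Section \ref{S4} works out two correlation matrices. For exponential correlation on a fixed interval, with $k=o(J)$ exceedances per area, the optimal rate for $\sigma^2$ is $(Jk)^{1/4}$, so \eqref{MY} fails. Section \ref{S5} discusses the limits of the results. The proofs are in the Appendix.

\section{Mixed Effects Model for the Extreme Value Indices}\label{S2}

\subsection{The model and the peak-over-threshold method}

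Area $j\in\{1,\ldots,J\}$ provides positive observations $Y_{ij}$, $i=1,\ldots,n_j$. Let
\begin{equation}\label{model}
V=(V_1,\ldots,V_J)^\top\sim N_J(0,\sigma^2D),\qquad \gamma_j=\exp(\mu+V_j),
\end{equation}
where $D$ is a nonrandom positive definite correlation matrix. Given $V$, the variable $Y_{ij}$ has a Pareto-type distribution function $F_j(\cdot\mid V_j)$ with EVI $\gamma_j$. That is, $y^{1/\gamma_j}\{1-F_j(y\mid V_j)\}$ is slowly varying.

Let $k_j$ be the number of observations in area $j$ above a threshold $\omega_j$. The Hill estimator and its logarithm are
\[
\hat\gamma_j^{\rm H}=\frac1{k_j}\sum_{i:Y_{ij}>\omega_j}\log\frac{Y_{ij}}{\omega_j},
\qquad X_j=\log\hat\gamma_j^{\rm H}.
\]
Write $K=\diag(k_1,\ldots,k_J)$ and $k_{\min}=\min_jk_j$. The smallest eigenvalue of $D$ is denoted by $\lambda_{\min}$, so that $\lambda_{\min}\le1$.

\subsection{Approximate maximum likelihood estimation}

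The likelihood of MY assigns Pareto densities to the exceedances and integrates out $V$. Up to a factor free of $\theta=(\mu,\sigma^2)^\top$, it is
\begin{equation}\label{lik}
L(\theta)=\int_{\R^J}\phi_J(v;0,\sigma^2D)\exp\Big\{-\sum_jk_j\psi(X_j-\mu-v_j)\Big\}dv,
\qquad \psi(x)=e^x-1-x,
\end{equation}
where $\phi_J$ is the normal density. Fix $0<t_-<t_+<\infty$. Let $\hat\theta=(\hat\mu,\hat\sigma^2)^\top$ be any measurable global maximizer of $L$ over $\Theta=\R\times[t_-,t_+]$. A maximizer exists because $L$ is continuous and tends to zero as $|\mu|\to\infty$.

For nonrandom $K$, \eqref{lik} is proportional to the density $p_\theta$ of
\begin{equation}\label{pareto}
X=\mu\one+V+Z,
\end{equation}
where $V,Z_1,\ldots,Z_J$ are independent and $k_je^{Z_j}$ is gamma distributed with shape $k_j$ and scale one. We call this law $P_\theta$ the \emph{Pareto model}. For Pareto-type data it is only an approximation.

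\subsection{Information and borrowing of strength}

Define
\[
\Sigma=\sigma^2D+K^{-1},\quad Q=\Sigma^{-1}D\Sigma^{-1},\quad
m=\one^\top\Sigma^{-1}\one,\quad d=\tr(QD),\quad \nu_j=\frac{Q_{jj}}{2k_j^2},
\]
and
\begin{equation}\label{info}
\cI=\begin{bmatrix}
m&\one^\top\Sigma^{-1}\nu\\
\one^\top\Sigma^{-1}\nu&\ d/2+\nu^\top(\Sigma^{-1}+2K)\nu
\end{bmatrix}.
\end{equation}
If $Z$ in \eqref{pareto} were $N_J(0,K^{-1})$, we would have a model of the type of Fay and Herriot (1979), with Fisher information $\diag(m,d/2)$. The vector $\nu$ corrects for the non-normality of $Z$. In that Gaussian model, the largest mean squared error of the best linear unbiased predictors of the $\log\gamma_j$ is
\begin{equation}\label{kappa}
\begin{split}
\kappa&=\max_j\ \min_{l^\top\one=1}\big\{\Var(l^\top V-V_j)+l^\top K^{-1}l\big\}\\
&=\max_j\Big\{\frac1{k_j}-\frac{(\Sigma^{-1})_{jj}}{k_j^2}+\frac{(\Sigma^{-1}\one)_j^2}{k_j^2m}\Big\}.
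\end{split}
\end{equation}
Taking for $l$ the $j$th unit vector shows that $\kappa\le1/k_{\min}$ for every $D$.

\section{Asymptotic Theory}\label{S3}

\subsection{Conditions}

Limits are taken as $J\to\infty$, with $\mu$ and $\sigma^2\in(t_-,t_+)$ fixed. All other quantities may depend on $J$. Put
\[
W_{ij}=-\log\{1-F_j(Y_{ij}\mid V_j)\},\qquad U_j(y;v)=\log F_j^{-1}(1-e^{-y}\mid v).
\]
\begin{itemize}
\item[(C1)] Each $F_j(\cdot\mid v)$ is continuous. The array $(W_{ij})$ is independent of $V$, and its entries within each area are independent. The numbers $k_j\ge2$ are nonrandom, and $\omega_j$ is the $(k_j+1)$th largest observation of area $j$.
\item[(C2)] For $y\ge y_j:=\log\{n_j/(2k_j+16\log J)\}>0$ and $v\in\R$,
\[
\partial_yU_j(y;v)=e^{\mu+v}\{1+\alpha_j(y;v)\},\qquad |\alpha_j|+|\partial_v\alpha_j|\le\delta_j,
\]
where $\alpha_j$ and $\partial_v\alpha_j$ are continuous, $\max_j\delta_j\to0$ and $\sum_j\delta_j^2=O(1)$.
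\end{itemize}
Set $\alpha_j(y;v)=\alpha_j(y_j;v)$ for $y<y_j$. Let $\Xi_j$ be the $(k_j+1)$th largest $W_{ij}$ in area $j$, and let $E_{1j},\ldots,E_{k_jj}$ be the excesses over $\Xi_j$ in their order of appearance. By the lack of memory property, these are independent standard exponential variables, independent of $\Xi_j$. Denote their average by $\bar E_j$, and put $Z_j=\log\bar E_j$ and
\[
M_j(v)=\frac1{k_j}\sum_{i=1}^{k_j}\int_0^{E_{ij}}\{1+\alpha_j(\Xi_j+y;v)\}\,dy .
\]
The binomial Chernoff bound gives $P(\Xi_j<y_j)\le J^{-2}$. Hence
\begin{equation}\label{hill}
P\big(\hat\gamma_j^{\rm H}=\gamma_jM_j(V_j)\text{ for all }j\big)\ge1-J^{-1}.
\end{equation}
The errors of the Pareto approximation in the mean and the variance of the Hill estimator are measured by
\[
\varepsilon_j(v)=\log E M_j(v),\qquad \chi_j(v)=\frac{k_j\Var M_j(v)}{\{EM_j(v)\}^2}-1 .
\]
Let $\varepsilon$ and $\chi$ be the vectors with entries $\varepsilon_j(V_j)$ and $\chi_j(V_j)$.
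\begin{itemize}
\item[(C3)] $E[\varepsilon^\top\Sigma^{-1}\varepsilon]=O(1)$.
\item[(C4)] $d\to\infty$ and $\kappa\to0$.
\item[(C5)] The samples of different areas are independent given $V$.
\end{itemize}

Condition (C2) is a second-order condition of von Mises type. It holds with $\delta_j=0$ for exact Pareto tails. For the Burr law $1-F_j(y)=(1+y^{\beta/\gamma_j})^{-1/\beta}$, we have $\alpha_j=(e^{\beta y}-1)^{-1}$, so $\delta_j$ has order $\{(k_j+\log J)/n_j\}^\beta$. Conditions (C2) and (C3) allow a bias as large as the standard deviation. Condition (C3) follows from (C2) if $\lambda_{\min}$ is bounded away from zero or the $k_j$ are bounded. The second part of (C4) is automatic if $k_{\min}\to\infty$, and it can also hold with $k_j=2$ for all $j$ (Section \ref{S4}).

\begin{remark}
MY use nonrandom thresholds $\omega_j\to\infty$. Their conditions (A1)--(A3) cannot then hold together. Given $V=v$, the count $k_1$ is binomial with a diverging mean of order $n_1\omega_1^{-1/\gamma_1}$. A change in $v_1$ alone therefore multiplies $k_1/k_2$ by a power of $\omega_1$, whereas (A3) keeps this ratio between two positive constants. The order statistics in (C1) avoid this conflict. Nonrandom thresholds are covered by Theorem \ref{T3}(i).
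\end{remark}

\subsection{Asymptotic properties}

Write $\ip xy=x^\top D^{-1}y$ and $\|x\|_*^2=\ip xx$. The bias terms are
\[
h=\begin{bmatrix}\one^\top\Sigma^{-1}\varepsilon\\
V^\top Q\varepsilon+\nu^\top(\Sigma^{-1}\varepsilon+K\chi)\end{bmatrix},
\qquad h_\mu=\frac{\ip\one\varepsilon}{\sqrt{m_0}},\qquad
h_{\sigma^2}=\frac{2\ip V\varepsilon}{\sqrt J}.
\]

\begin{theorem}\label{T1}
Under (C1)--(C5), $\cI^{-1/2}h=O_P(1)$ and
\begin{equation}\label{main}
\cI^{1/2}(\hat\theta-\theta)-\cI^{-1/2}h\tod N(0,I_2).
\end{equation}
If $k_{\min}\to\infty$, then (C4) reduces to $d\to\infty$, and $\cI$ may be replaced by $\diag(m,d/2)$. If $k_{\min}\lambda_{\min}\to\infty$, then (C4) holds automatically, and \eqref{main} reduces to \eqref{MY}.
\end{theorem}

\begin{theorem}\label{T2}
Consider the Pareto model with $k_{\min}\ge2$.
\begin{itemize}
\item[(i)] For each $n\ge1$, there is a constant $C_n$ depending only on $n$, $t_-$ and $t_+$ such that, for all $J$, $D$, $K$ and $\theta\in\Theta$,
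\[
E_\theta\big[\{m(\hat\mu-\mu)^2+d(\hat\sigma^2-\sigma^2)^2\}^n\big]\le C_n .
\]
A function of $X$ that is consistent for $\mu$ throughout $\Theta$ exists if and only if $m\to\infty$. For $\sigma^2$, the corresponding condition is $d\to\infty$.
\item[(ii)] Under (C4), the model is locally asymptotically normal with information $\cI$. Every estimator $\tilde\theta(X)$ satisfies
\[
\lim_{M\to\infty}\liminf_{J\to\infty}\ \sup_{|\cI^{1/2}(\theta'-\theta)|\le M}
E_{\theta'}|\cI^{1/2}(\tilde\theta-\theta')|^2\ge2,
\]
and $\hat\theta$ attains equality.
\end{itemize}
\end{theorem}

We add three comments on these results.
\begin{itemize}
\item[(R1)] No stationarity, sparsity or eigenvalue bound is imposed on $D$. When $k_{\min}\to\infty$, Theorem \ref{T1} covers every sequence of correlation matrices for which $\sigma^2$ can be estimated consistently in the Pareto model. It does not require $m\to\infty$.
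\item[(R2)] We always have $\sigma^2m\le m_0$ and $\sigma^4d\le J$. Under the conditions of Theorem \ref{T1} with $k_{\min}\to\infty$, the variances in \eqref{MY} are correct exactly when $\sigma^2m/m_0\to1$ and $\sigma^4d/J\to1$. Otherwise they understate the uncertainty.
\item[(R3)] The bias depends on $V$ and need not converge. If $\cI^{-1/2}h\to0$ in probability, then $(\hat\theta-\theta)^\top\hat\cI(\hat\theta-\theta)$ is asymptotically chi-squared with two degrees of freedom, where $\hat\cI$ is \eqref{info} evaluated at $\hat\sigma^2$. This follows from \eqref{main} and \eqref{stable} below. The resulting confidence region needs no integration beyond that used to compute $\hat\theta$.
\end{itemize}

\subsection{Dependent areas and general thresholds}

We now drop (C5). Define
\[
\varrho=\frac{\sqrt J}{k_{\min}\lambda_{\min}},\qquad
z_j=\log\frac{\hat\gamma_j^{\rm H}}{\gamma_j},\qquad
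\tilde V=V+z+\tfrac12K^{-1}\one-K^{-1}(\sigma^2D)^{-1}V .
\]

\begin{theorem}\label{T3}
Let $\varrho=O_P(1)$.
\begin{itemize}
\item[(i)] Let the thresholds be arbitrary, possibly data-dependent, and assume nothing about the joint law of $V$ and the data except \eqref{model} and $\|z\|_*=o_P(\sqrt J)$. Then
\begin{align*}
\sqrt{m_0}\,(\hat\mu-\mu)&=\ip\one{\tilde V}/\sqrt{m_0}+o_P(1),\\
J\hat\sigma^2&=\|\tilde V\|_*^2-\ip\one{\tilde V}^2/m_0+\tr(D^{-1}K^{-1})+o_P(\sqrt J).
\end{align*}
\item[(ii)] Assume (C1)--(C3), with arbitrary dependence between the $W_{ij}$ of different areas. Put $\tilde Z=Z-EZ$ and
\[
\Delta_\mu=\frac{\ip\one{\tilde Z}}{\sqrt{m_0}},\qquad
\Delta_{\sigma^2}=\frac{\|\tilde Z\|_*^2-\Delta_\mu^2-\tr(D^{-1}K^{-1})}{\sqrt J}.
\]
Then \eqref{MY} holds with $h_\mu+\Delta_\mu$ and $h_{\sigma^2}+\Delta_{\sigma^2}$ in place of $h_\mu$ and $h_{\sigma^2}$. If $\lambda_Z$ is the largest eigenvalue of the correlation matrix of $Z$, then
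\[
E|\Delta_{\sigma^2}|\le3\varrho,\qquad E\Delta_\mu^2\le2\lambda_Z\varrho/\sqrt J .
\]
\end{itemize}
\end{theorem}

\begin{itemize}
\item[(R4)] If $\varrho\to0$ in (ii), then $\hat\sigma^2$ has the limit in \eqref{MY} under every form of tail dependence. The joint limit holds if also $\lambda_Z=O(\sqrt J)$, for example if the areas form independent groups of size $O(\sqrt J)$. Example (D2) below shows that $\varrho\to0$ cannot be weakened to $\varrho=O(1)$.
\item[(R5)] Part (i) applies to nonrandom thresholds, for which $K$ depends on $V$. Suppose that $\varrho=o_P(1)$ and that, given $(V,K)$, the vector $z$ has covariance matrix at most $CK^{-1}$ and mean $\bar z$ with $\|\bar z\|_*^2=o_P(\sqrt J)$. Then $\|\tilde V-V-z\|_*=O_P(\varrho)$ and $\|z-\bar z\|_*^2=o_P(\sqrt J)$. For $y=\one$ and $y=V$, the conditional variance of $\ip y{z}$ is at most $C\varrho J^{-1/2}\|y\|_*^2$. Thus \eqref{MY} holds with $\bar z$ in place of $\varepsilon$, without any smoothness of $F_j$.
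\end{itemize}

\section{Examples of the Correlation Matrix of the Random Effects}\label{S4}

In both examples, (C1) and (C2) hold with exact Pareto tails and $k_j=k$. In particular, $\varepsilon=\chi=0$.

\begin{itemize}
\item[(D1)] Let $D_{jl}=\exp(-c|j-l|/J)$ with $c>0$, let $2\le k=o(J)$, and assume (C5). The simulation study of MY uses this matrix with $J=1000$ and $c=1,2$. We claim that
\begin{equation}\label{OU}
\begin{bmatrix}\hat\mu-\mu\\ (Jk)^{1/4}(\hat\sigma^2-\sigma^2)\end{bmatrix}
\tod N\left(0,\begin{bmatrix}2\sigma^2/(2+c)&0\\0&4\sqrt{2/c}\,\sigma^3\end{bmatrix}\right).
\end{equation}
Averaging over $\lceil\sqrt{J/k}\,\rceil$ consecutive areas in \eqref{kappa} gives $\kappa=O((Jk)^{-1/2})$. With $\rho=e^{-c/J}$,
\[
x^\top D^{-1}x=\frac{\rho}{1-\rho^2}\sum_{j<J}(x_{j+1}-x_j)^2
+\frac{1-\rho}{1+\rho}\sum_jx_j^2+\frac\rho{1+\rho}(x_1^2+x_J^2).
\]
Thus $D^{-1}\one$ has nonnegative entries with sum $m_0\to1+c/2$. The matrix $\{(\sigma^2D)^{-1}+K\}^{-1}=K^{-1}-K^{-1}\Sigma^{-1}K^{-1}$ has entries bounded by $\kappa$, so the Woodbury identity gives $m=m_0/\sigma^2+O(\kappa)$.

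Without its last term, which has rank two, the displayed form has eigenvalues
\[
l_i=\frac{4\rho}{1-\rho^2}\sin^2\frac{\pi i}{2J}+\frac{1-\rho}{1+\rho},\qquad 0\le i<J .
\]
Put $B=\sigma^2\Sigma^{-1}D$. Interlacing and dominated convergence give, for $n=1,2$,
\[
\tr B^n=\sum_i\Big(1+\frac{l_i}{k\sigma^2}\Big)^{-n}+O(1)
\sim\frac{\sigma\sqrt{2cJk}}\pi\int_0^\infty\frac{dx}{(1+x^2)^n}.
\]
Hence $d\sim\sigma^{-3}\sqrt{cJk/8}$. Since $\sigma^2Q/k=B(I-B)$ and $B_{jj}\le k\kappa$, we have $\nu^\top K\nu=O(\kappa\tr B)=o(d)$. Theorem \ref{T1} now yields \eqref{OU}.

By Theorem \ref{T2}, no function of $X$ is consistent for $\mu$, and the rate $(Jk)^{1/4}=o(\sqrt J)$ is optimal. For fixed $k$, this is the rate found by Chen et al.\ (2000) under Gaussian errors.

\item[(D2)] Let the areas form $J/2$ independent pairs. Within each pair, let the random effects have a fixed correlation $\rho\in(0,1)$, and let the two areas have identical $W_{ij}$, so that their extremes occur together. Suppose that $\sqrt J/k\to c\in(0,\infty)$. Then $\lambda_Z=2$, so $\Delta_\mu=o_P(1)$. Moreover,
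\[
\|\tilde Z\|_*^2=\frac{J\{1+o_P(1)\}}{k(1+\rho)},\qquad
\tr(D^{-1}K^{-1})=\frac J{k(1-\rho^2)},
\]
the first by the law of large numbers. Theorem \ref{T3} gives
\[
\sqrt J(\hat\sigma^2-\sigma^2)\tod N\Big(-\frac{c\rho}{1-\rho^2},\ 2\sigma^4\Big).
\]
Dependence within pairs is therefore enough to bias the limit when $k$ has order $\sqrt J$.
\end{itemize}

\section{Discussion}\label{S5}

The precision of the estimator is determined by $\sigma^2D+K^{-1}$. Directions in which the random effects vary less than the Hill errors contribute little information about $\sigma^2$, and $\sigma^4d$ is the effective number of the remaining directions.

Several limits should be noted. Condition (C2) involves derivatives and is not implied by the Hall condition of MY, although Theorem \ref{T3}(i) needs neither. The variance is estimated over a compact interval. When $\kappa$ does not tend to zero, as for $D=I_J$ with bounded $k_j$, we obtain only the rates in Theorem \ref{T2}(i). The lower bounds concern estimators based on $X$ and do not account for information in the thresholds themselves. Dependent areas with $\varrho\to\infty$, and a matrix $D$ estimated from the same data, are not covered.

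\appendix
\section*{Appendix}
\setcounter{section}{1}

\subsection{Notation and tools}

Write $t=\sigma^2$. The symbols $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ denote the Euclidean, operator, Frobenius and $L^p$ norms. Inequalities between symmetric matrices are in the positive semidefinite order. Constants $C$ do not depend on $J$, $D$ or $K$. We use three published results.
\begin{itemize}
\item[(F1)] A polynomial $F$ of degree at most $n$ in a random vector with log-concave density satisfies $\|F\|_p\le C_{n,p}\|F\|_2$ for $p<\infty$, with a constant free of the dimension (Carbery and Wright 2001).
\item[(F2)] Under a density $e^{-\Phi}$ with $\nabla^2\Phi>0$, every smooth square integrable $F$ satisfies $\Var F\le E[\nabla F^\top(\nabla^2\Phi)^{-1}\nabla F]$ (Brascamp and Lieb 1976).
\item[(F3)] Marginals of log-concave functions are log-concave (Pr\'ekopa 1973).
\end{itemize}
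We also use $EZ_j=-1/(2k_j)+O(k_j^{-2})$ and $\Var Z_j\le2/k_j$.

The matrices $K^{-1/2}\Sigma^{-1}K^{-1/2}$ and $K^{-1/2}QK^{-1/2}$ are the functions $1/(1+t\lambda)$ and $\lambda/(1+t\lambda)^2$ of $K^{1/2}DK^{1/2}$. Also $d=\sum\lambda^2/(1+t\lambda)^2$, summed over the eigenvalues of the latter matrix, the largest of which is at least one. Therefore
\begin{equation}\label{elem}
Q\le\Sigma^{-1}/t,\quad d\ge(1+t)^{-2},\quad |K\nu|^2\le d/4,\quad
\nu^\top\Sigma^{-1}\nu\le\nu^\top K\nu\le d/(4k_{\min}).
\end{equation}
For $u\in\R^2$,
\begin{equation}\label{quad}
u^\top\cI u=(u_1\one+u_2\nu)^\top\Sigma^{-1}(u_1\one+u_2\nu)+u_2^2(d/2+2\nu^\top K\nu).
\end{equation}
It follows that
\begin{equation}\label{equiv}
\tfrac12(mu_1^2+du_2^2)\le u^\top\cI u\le2(mu_1^2+du_2^2).
\end{equation}
When $t$ is replaced by $t'$, each of $\Sigma^{-1}$, $Q$, $m$, $d$, $\nu_j$ and $\kappa$ changes by at most a factor $\max(t/t',t'/t)^2$. Thus their orders are constant on $\Theta$. By \eqref{elem}--\eqref{equiv},
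\begin{equation}\label{stable}
\cI(t)^{-1/2}\,\cI(t')\,\cI(t)^{-1/2}\to I_2\quad\text{whenever } t'/t\to1 .
\end{equation}

\subsection{The score and the observed information}\label{Ascore}

We work in the Pareto model. The score will be written as the conditional expectation of a weighted combination of the scores of $V$ and $Z$. For a location parameter, this device is due to Stam (1959) and Blachman (1965).

Stack $(tD)^{-1/2}V$ and $K^{1/2}Z$ into a vector $x\in\R^{2J}$, and let $f$ be its density. Then
\[
X=\mu\one+Gx,\qquad G=[\,(tD)^{1/2}\ \ K^{-1/2}\,],\qquad GG^\top=\Sigma .
\]
Put $s_i=0$ for $i\le J$ and $s_{J+j}=k_j^{-1/2}$. Let $\partial_i=\partial/\partial x_i$ and $\xi_i=-\partial_i\log f$. Thus $\xi_i=x_i$ for $i\le J$, and $\xi_{J+j}=\sqrt{k_j}(e^{Z_j}-1)$. With $\tau_i=1+s_i\xi_i$, we have $\partial_i\xi_i=\tau_i$ and $\partial_i\tau_i=s_i\tau_i$. The $\xi_i$ are independent, with first four moments $0$, $1$, $2s_i$ and $3+6s_i^2$. Both $x$ and $\xi$ have log-concave densities. Since $k_j\ge2$, we also have $\|\tau_i^{-1}\|_{3/2}\le C$.

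For $u\in\R^2$, define
\begin{gather*}
A=u_2G^\top QG,\qquad a_i=s_iA_{ii},\qquad c=G^\top\Sigma^{-1}(u_1\one+u_2\nu),\\
T_u(\xi)=\tfrac12(\xi^\top A\xi-\tr A)+(c-a)^\top\xi,\qquad g=\nabla_\xi T_u=A\xi+c-a .
\end{gather*}
Let $\ell'$ and $\ell''$ be the first two derivatives of $r\mapsto\log p_{\theta+ru}(X)$ at zero. Put $\eta^2=\kappa+1/d$.

\begin{lemma}\label{L1}
We have $\ell'=E[T_u\mid X]$ and $ET_u^2=u^\top\cI u$. If $mu_1^2+du_2^2\le1$, then
\begin{gather}
\|A\|\le C\eta,\qquad \sum_iEg_i^2\le C,\qquad \sum_is_i^2Eg_i^4\le C\eta^2,\label{gb}\\
E(T_u-\ell')^2\le C\kappa,\qquad E|\ell''+u^\top\cI u|\le C\eta .\label{obs}
\end{gather}
\end{lemma}

\begin{proof}
Write $T=T_u$.

\emph{Step 1: derivatives of the likelihood.} Consider the operator
\[
\mathcal A=\tfrac12\sum_{i,l}A_{il}\partial_i\partial_l-\sum_i(c_i-a_i/2)\partial_i .
\]
Since $Ga=2u_2\nu$, we have $G(c-a/2)=u_1\one$ and $GAG^\top=u_2D$. The density $f$ is a Schwartz function. The image of the signed measure $\mathcal A^nf\,dx$ under $x\mapsto\mu\one+Gx$ therefore has Fourier transform
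\[
(\mathrm iu_1w^\top\one-u_2w^\top Dw/2)^n\,E_\theta e^{\mathrm iw^\top X}.
\]
This is also the Fourier transform of $\partial_r^np_{\theta+ru}$ at $r=0$. Hence $\partial_r^np_{\theta+ru}/p_\theta=E[\mathcal A^nf/f\mid X]$ at $r=0$.

Direct differentiation gives $\mathcal Af=Tf$, $\partial_iT=\tau_ig_i$ and $\partial_i\partial_lT=\tau_i\tau_lA_{il}+1_{\{i=l\}}s_i\tau_ig_i$. By the product rule, $\mathcal A^2f=(T^2+R)f$, where
\[
R=\mathcal AT-\sum_i\tau_ig_i(A\xi)_i=\tfrac12\sum_{i,l}A_{il}^2\tau_i\tau_l-\sum_i\tau_ig_i^2 .
\]
Since $\mathcal A^2f$ integrates to zero, we obtain
\begin{equation}\label{louis}
\ell'=E[T\mid X],\qquad \ell''=\Var(T\mid X)+E[R\mid X],\qquad ER=-ET^2 .
\end{equation}
The variables $\xi_i$, $\xi_i\xi_l$ ($i<l$) and $\xi_i^2-1-2s_i\xi_i$ are orthogonal, with variances $1$, $1$ and $2+2s_i^2$. Thus $ET^2=|c|^2+\|A\|_F^2/2+|a|^2/2$. This equals \eqref{quad}, because $\|A\|_F^2=u_2^2d$ and $|a|^2=4u_2^2\nu^\top K\nu$.

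\emph{Step 2: proof of \eqref{gb}.} Let $mu_1^2+du_2^2\le1$. Then $|c|$, $|a|$ and $\|A\|_F$ are bounded, and $|a_i|\le\|A\|\le|u_2|/t\le C\eta$. Let $N=I-G^\top\Sigma^{-1}G$ be the orthogonal projection onto $\ker G$. By \eqref{kappa},
\begin{equation}\label{Nb}
s_i^2N_{ii}\le\kappa,\qquad s_is_l|N_{il}|\le\kappa,\qquad s_i^2(G^\top\Sigma^{-1}\one)_i^2\le m\kappa .
\end{equation}
Now $c=u_1G^\top\Sigma^{-1}\one+(a-Na)/2$ and $|(Na)_i|\le N_{ii}^{1/2}|a|$. Hence $s_i|c_i|\le C\eta$. From $Eg_i^2=(A^2)_{ii}+(c_i-a_i)^2$, we get $\sum_iEg_i^2\le C$ and $\max_is_i^2Eg_i^2\le C\eta^2$. The last bound in \eqref{gb} follows by (F1).

\emph{Step 3: the conditional variance.} Given $X$, the vector $x$ has density proportional to $f$ on a translate of $\ker G$. Let the columns of $O$ be an orthonormal basis of $\ker G$, and let $H=\diag(\tau_i)$. The negative conditional log-density has Hessian $O^\top HO$, and $(O^\top HO)^{-1}\le O^\top H^{-1}O$. Moreover,
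\[
\nabla_xT=A\xi+c+\tilde g,\qquad \tilde g_i=s_i(\xi_ig_i-A_{ii}),\qquad N(A\xi+c)=0 .
\]
By (F2), H\"older's inequality and (F1),
\[
E\Var(T\mid X)\le\sum_iE[\tau_i^{-1}(N\tilde g)_i^2]
\le\sum_i\|\tau_i^{-1}\|_{3/2}\|(N\tilde g)_i\|_6^2\le CE[\tilde g^\top N\tilde g].
\]
Each $\tilde g_l$ has mean zero given all coordinates other than $\xi_l$. For $i\ne l$, the only term of $\tilde g_i$ involving $\xi_l$ is $s_iA_{il}\xi_i\xi_l$. Therefore $E\tilde g_i\tilde g_l=s_is_lA_{il}^2$. Also $E\tilde g_i^2\le s_i^2E\xi_i^2g_i^2\le Cs_i^2Eg_i^2$. By \eqref{Nb},
\[
E[\tilde g^\top N\tilde g]\le C\kappa\sum_iEg_i^2+\kappa\|A\|_F^2\le C\kappa .
\]
This proves the first part of \eqref{obs}.

\emph{Step 4: concentration of $R$.} Applying (F2) to $f$, and then (F1), gives
\[
\Var R\le\sum_lE[\tau_l(\partial R/\partial\xi_l)^2]\le C\sum_l\|\partial R/\partial\xi_l\|_2^2,
\]
where
\[
\frac{\partial R}{\partial\xi_l}=s_l\sum_iA_{il}^2\tau_i-s_lg_l^2-2\sum_iA_{li}\tau_ig_i .
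\]
The squared $L^2$ norms of these three terms, summed over $l$, are at most $C\|A\|^2\|A\|_F^2$, $\sum_ls_l^2Eg_l^4$ and $C\|A\|^2\sum_iEg_i^2$. Thus $\Var R\le C\eta^2$. Together with \eqref{louis} and Step 3, this proves the second part of \eqref{obs}.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

Steps 1 and 2 follow the method of Ibragimov and Has'minskii (1981). Step 3 uses the idea, found in Sweeting (1980), that convergence of the observed information under nearby parameters forces normality.

\emph{Step 1: separation.} Fix $\theta\in\Theta$, and evaluate $m$, $d$, $\Sigma$ and $Q$ at $\theta$. For $\theta'=(\mu',t')^\top\in\Theta$, put $w=(\sqrt m(\mu'-\mu),\sqrt d(t'-t))$ and $\Lambda(w)=p_{\theta'}(X)/p_\theta(X)$. With $\bar X=X-E_\theta X$, let
\[
F_1=\one^\top\Sigma^{-1}\bar X/\sqrt m,\qquad F_2=\bar X^\top Q\bar X/\sqrt d .
\]
Passing from $\theta$ to $\theta'$ changes their means by $w_1$ and by
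\[
w_2+(\mu'-\mu)^2\one^\top Q\one/\sqrt d=w_2+O(w_1^2/\sqrt d),
\]
respectively. Under either parameter, $X$ is an affine function of independent variables with bounded kurtosis, and $\Cov X\le C\Sigma$. Hence $\Var F_1\le C$ and $\Var F_2\le C(1+w_1^2/d)$.

Note that $|w_2|\le C\sqrt d$. For a sufficiently small constant $c_0>0$, use $F_1$ if $|w_1|\ge c_0|w_2|$ and $F_2$ otherwise. The chosen statistic has bounded variance under both laws, and its two means differ by at least $|w|/C$. By (F1), all its central moments are bounded. Cutting at the midpoint of the means gives a test with both error probabilities at most $C_n(1+|w|)^{-2n}$, for every $n$. The Cauchy--Schwarz inequality on the acceptance and rejection regions yields
\[
E_\theta\Lambda(w)^{1/2}\le C_n(1+|w|)^{-n}\quad\text{for every }n .
\]

\emph{Step 2: proof of (i).} Lemma \ref{L1} at $\theta'$, Jensen's inequality and (F1) give $E_{\theta'}|\nabla_w\log\Lambda|^6\le C$. For $F=\Lambda^{1/4}$ and every $n$, it follows that
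\[
E_\theta(F^3+|\nabla F|^3)\le(E_\theta\Lambda^{1/2})^{1/2}
\{E_{\theta'}(1+|\nabla\log\Lambda|^3)^2\}^{1/2}\le C_n(1+|w|)^{-n}.
\]
By \eqref{elem}, the domain of $w$ is a strip whose width is bounded below. Partition it into rectangles with sides in $[1/C,1]$. On each rectangle, Morrey's inequality bounds the cubes of the supremum and of the $1/3$-H\"older seminorm of $F$ by $C\int(F^3+|\nabla F|^3)$. Thus $F$ is stochastically equicontinuous on bounded sets. Summing over the rectangles gives
\[
P_\theta\Big(\sup_{|w|\ge M}\Lambda(w)\ge1\Big)\le C_nM^{-n}\qquad(M\ge1)
\]
for every $n$. Since $\Lambda\ge1$ at the maximizer, the moment bound follows. So does the sufficiency of the two conditions for consistency.

Integrating the derivative of $\sqrt{p_{\theta+ru}}$ and using Lemma \ref{L1} gives
\[
\int(\sqrt{p_{\theta+u}}-\sqrt{p_\theta})^2\le C(mu_1^2+du_2^2).
\]
If $m$ is bounded along a subsequence, choose a fixed $u=(u_1,0)^\top\ne0$ for which the right-hand side is at most one. The two laws are then not asymptotically singular, so no estimator of $\mu$ is consistent under both. The same argument applies to $d$ and $\sigma^2$.

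\emph{Step 3: local asymptotic normality.} Assume (C4). Fix $v\in\R^2$, and put $u=\cI^{-1/2}v$ and $\ell_r=\log p_{\theta+ru}(X)$ for $0\le r\le1$. By Lemma \ref{L1} and \eqref{stable},
\[
\sup_rE_{\theta+ru}\big|\ell_r''+|v|^2\big|\to0,\qquad \sup_rE_{\theta+ru}(\ell_r')^2=O(1).
\]
For a compactly supported $C^1$ function $\varphi$, define
\[
H_r=p_{\theta+ru}\,e^{-r\ell_r'-r^2|v|^2/2}\,\varphi(\ell_r'+r|v|^2).
\]
Its derivative is
\[
\partial_rH_r=p_{\theta+ru}\,e^{-r\ell_r'-r^2|v|^2/2}\,(\ell_r''+|v|^2)\,(\varphi'-r\varphi)(\ell_r'+r|v|^2).
\]
The exponential factor is bounded wherever the last factor is nonzero. Hence $\int|H_1-H_0|\to0$, and under $P_\theta$,
\[
e^{\ell_1-\ell_0-\ell_1'-|v|^2/2}\varphi(\ell_1'+|v|^2)-\varphi(\ell_0')=o_P(1).
\]
Apply this to $\varphi(y)$ and to $y\varphi(y)$, where $\varphi=1$ on a large interval. Since $\ell_0'$ is tight, the ratio of the two relations gives $\ell_1'+|v|^2=\ell_0'+o_P(1)$. The first relation then gives
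\begin{equation}\label{LAN}
\ell_1-\ell_0=v^\top S-|v|^2/2+o_P(1),\qquad S=\cI^{-1/2}\nabla_\theta\log p_\theta(X).
\end{equation}
The same argument along the reversed segment shows that $\ell_1-\ell_0$ is tight under $P_{\theta+u}$. Thus $P_{\theta+u}$ is contiguous to $P_\theta$. By Le Cam's first lemma (van der Vaart 1998, Lemma 6.4), every weak limit $S_\infty$ of the tight sequence $S$ satisfies $E\exp(v^\top S_\infty)=\exp(|v|^2/2)$ for all $v$. Therefore $S\tod N(0,I_2)$.

\emph{Step 4: the estimator.} By Step 2 and \eqref{equiv}, the expansion \eqref{LAN} is uniform on bounded sets of $v$, and $\cI^{1/2}(\hat\theta-\theta)$ is tight. Comparing the likelihood at its maximizer with its value at $v=S$ gives $\cI^{1/2}(\hat\theta-\theta)=S+o_P(1)$. By \eqref{obs}, for fixed $v$ and $u=\cI^{-1/2}v$,
\begin{equation}\label{rep}
v^\top\cI^{1/2}(\hat\theta-\theta)=T_u(\xi)+o_P(1),\qquad T_u(\xi)\tod N(0,|v|^2).
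\end{equation}
The lower bound in (ii) is the H\'ajek--Le Cam local asymptotic minimax bound for the expansion \eqref{LAN} with squared error loss (Ibragimov and Has'minskii 1981, Section II.12). Steps 3 and 4 remain valid along any sequence of true parameters with $t'\to t$. Together with \eqref{stable} and the uniform integrability supplied by (i), this shows that $\hat\theta$ attains the bound. \qed

\subsection{Proof of Theorem \ref{T1}}

We represent the actual vector $X$ as $\mu\one+Gx^*$, where the law of $x^*$ is contiguous to $f$. This transfers \eqref{rep} to Pareto-type data.

\emph{Step 1: the Hill estimator.} Define $\zeta_j(v)$ by $M_j(v)=e^{\varepsilon_j(v)}\{\bar E_j+\zeta_j(v)\}$. We claim that, uniformly in $v$ and for large $J$,
\begin{equation}\label{zeta}
|\varepsilon_j|+|\varepsilon_j'|\le C\delta_j,\quad E\zeta_j=0,\quad
|\zeta_j|\le C\delta_j\bar E_j,\quad \|\zeta_j\|_6\le C\delta_j/\sqrt{k_j}.
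\end{equation}
Put $\Gamma_j=M_j-\bar E_j$. Then $|\Gamma_j|+|\partial_v\Gamma_j|\le\delta_j\bar E_j$, $e^{\varepsilon_j}=1+E\Gamma_j$ and $\zeta_j=e^{-\varepsilon_j}(\Gamma_j-\bar E_jE\Gamma_j)$. These identities give the first three claims.

Given $\Xi_j$, the variable $\Gamma_j$ is an average of $k_j$ independent terms bounded by $\delta_jE_{ij}$. Its $L^6$ distance from its conditional mean is therefore at most $C\delta_j/\sqrt{k_j}$. That mean equals $\int_0^\infty e^{-y}\alpha_j(\Xi_j+y;v)dy$, which is $2\delta_j$-Lipschitz in $\Xi_j$. The exponential order statistic $\Xi_j$ is log-concave, with variance $\sum_{i=k_j+1}^{n_j}i^{-2}\le1/k_j$. Applying (F1) to $\Xi_j-E\Xi_j$ and $\bar E_j-1$ proves the last claim. In particular,
\begin{equation}\label{chi}
\chi_j=2k_jE[(\bar E_j-1)\zeta_j]+O(\delta_j^2)=O(\delta_j).
\end{equation}
From now on, these functions are evaluated at $V_j$. Since $E[V^\top Q\Sigma QV]\le d$, the Cauchy--Schwarz inequality, (C2), (C3), \eqref{elem}, \eqref{equiv} and \eqref{chi} give $\cI^{-1/2}h=O_P(1)$.

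\emph{Step 2: contiguity.} Split the bias as
\[
\varepsilon=\tilde b+b,\qquad \tilde b=tD\Sigma^{-1}\varepsilon,\qquad b=K^{-1}\Sigma^{-1}\varepsilon .
\]
Then $\tilde b^\top(tD)^{-1}\tilde b+b^\top Kb=\varepsilon^\top\Sigma^{-1}\varepsilon$. Put
\[
V^*=V+\tilde b,\qquad Z_j^*=\log M_j-\tilde b_j=Z_j+b_j+\log(1+\zeta_j/\bar E_j).
\]
By \eqref{hill}, $X=\mu\one+V^*+Z^*$ with probability tending to one. Define $(x,\xi)$ from $(V,Z)$ and $(x^*,\xi^*)$ from $(V^*,Z^*)$ as in Section \ref{Ascore}. By (C1) and (C5), $x$ has density $f$.

We use an entropy identity familiar from Talagrand (1996). Let $y$ have a normal or log-gamma density $e^{-\Phi}$, and let $q$ be a bounded $C^1$ map with $\|\nabla q\|\le1/2$. Then $y\mapsto y+q(y)$ is a diffeomorphism. By change of variables and integration by parts, the relative entropy of the law of $y+q(y)$ with respect to that of $y$ is
\begin{equation}\label{KL}
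E[\Phi(y+q)-\Phi(y)-q^\top\nabla\Phi(y)]+E[\tr\nabla q-\log\det(I+\nabla q)].
\end{equation}
The second term is at most $E\|\nabla q\|_F^2$, by the power series of the logarithm.

In the coordinates $K^{1/2}V$, the displacement $\tilde b$ has Jacobian matrix
\[
(I-K^{-1/2}\Sigma^{-1}K^{-1/2})\diag(\varepsilon_j').
\]
The first factor has norm at most one. So, for large $J$, the map $V\mapsto V^*$ is a bijection. By \eqref{KL}, the relative entropy of $V^*$ with respect to $V$ is at most
\[
\tfrac12E[\varepsilon^\top\Sigma^{-1}\varepsilon]+C\sum_j\delta_j^2=O(1).
\]

Let $B_L$ be the event $\{\varepsilon^\top\Sigma^{-1}\varepsilon\le L\}$, which is determined by $V$. Condition on $V$ in $B_L$, on $\Xi_j$, and on the ratios $E_{ij}/\bar E_j$. These variables are jointly independent of $Z_j$. As a function of $Z_j$, the variable $Z_j^*$ has derivative
\[
\frac{\sum_iE_{ij}\{1+\alpha_j(\Xi_j+E_{ij};V_j)\}}{k_jM_j}=1+O(\delta_j),
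\]
and $|Z_j^*-Z_j|\le C_L$. Apply \eqref{KL} with $\Phi=k_j\psi+\text{const}$, and average over $\Xi_j$ and the ratios. By convexity, the relative entropy of $Z_j^*$ given $V$, with respect to $Z_j$, is at most
\begin{align*}
k_jE[\bar E_j\psi(Z_j^*-Z_j)\mid V]+C\delta_j^2
&\le C_L\{k_jb_j^2+k_jE[\zeta_j^2/\bar E_j\mid V]+\delta_j^2\}\\
&\le C_L(k_jb_j^2+\delta_j^2).
\end{align*}
The last step uses \eqref{zeta} and $\|\bar E_j^{-1}\|_{3/2}\le C$. The $Z_j^*$ are independent given $V$, and the sum of these bounds is bounded on $B_L$.

Replace $Z^*$ by $Z$ outside $B_L$. By the chain rule, the modified $x^*$ has relative entropy at most $C_L$ with respect to $f$. The entropy inequality and (C3) then give, for every Borel set $\mathcal B$,
\[
P(x^*\in\mathcal B)\le\frac{C_L+\log2}{\log\{1/P(x\in\mathcal B)\}}+\frac CL .
\]
Since $L$ is arbitrary, the law of $x^*$ is contiguous to $f$. The remainder in \eqref{rep} is a function of $x$. Consequently, for the actual estimator,
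\begin{equation}\label{rep2}
v^\top\cI^{1/2}(\hat\theta-\theta)=T_u(\xi^*)+o_P(1),\qquad u=\cI^{-1/2}v .
\end{equation}

\emph{Step 3: the bias.} It suffices to work on $B_L$ for a fixed $L$, and constants may now depend on $L$ and $v$. We have $\xi^*-\xi=q^{(1)}+q^{(2)}+q^{(3)}$, where $q^{(1)}=G^\top\Sigma^{-1}\varepsilon$. The other two vectors vanish in their first $J$ coordinates, and for $i=J+j$,
\[
q_i^{(2)}=\sqrt{k_j}\,\psi(b_j),\qquad q_i^{(3)}=(e^{b_j}-1)\xi_i+e^{b_j}\sqrt{k_j}\,\zeta_j .
\]
Given $V$, the pairs $(\xi_i,q_i^{(3)})$, $i>J$, are independent and centered. The conditional $L^4$ norm of $q_i^{(3)}$ is at most $Cr_j$, where $r_j=|b_j|+\delta_j$ and $\sum_jr_j^2\le C$. Hence $|\xi^*-\xi|=O_P(1)$. As $\|A\|\to0$,
\[
T_u(\xi^*)-T_u(\xi)=g^\top(q^{(1)}+q^{(2)}+q^{(3)})+o_P(1).
\]
Put $\bar g=E[g\mid V]$. By \eqref{gb} and Jensen's inequality, $|\bar g|=O_P(1)$ and $\max_is_i(|g_i|+|\bar g_i|)=o_P(1)$. We treat the three terms in turn.

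The conditional variance of $g^\top q^{(1)}$ is at most $\|A\|^2L$, and $G\bar g=u_1\one+u_2(D\Sigma^{-1}V-\nu)$. Thus
\[
g^\top q^{(1)}=u_1\one^\top\Sigma^{-1}\varepsilon+u_2(V^\top Q\varepsilon-\nu^\top\Sigma^{-1}\varepsilon)+o_P(1).
\]
Next, $|g^\top q^{(2)}|\le\max_i|s_ig_i|\sum_jk_j\psi(b_j)=o_P(1)$. Finally,
\[
g^\top q^{(3)}=\bar g^\top q^{(3)}+\sum_{i,l>J}A_{il}q_i^{(3)}\xi_l .
\]
The first summand is conditionally centered, with conditional variance at most
\[
C\big\{\max_i(s_i\bar g_i)^2\,b^\top Kb+|\bar g|^2\max_j\delta_j^2\big\}=o_P(1).
\]
The double sum has conditional variance at most $C\sum_jr_j^2(A^2)_{J+j,J+j}\le C\|A\|^2$. By \eqref{chi} and $A_{J+j,J+j}=2u_2k_j\nu_j$, its conditional mean is
\[
\sum_jA_{J+j,J+j}\{b_j+\chi_j/2+O(r_j^2)\}
=u_2(2\nu^\top\Sigma^{-1}\varepsilon+\nu^\top K\chi)+o(1).
\]
Adding the terms gives $T_u(\xi^*)=T_u(\xi)+u^\top h+o_P(1)$. Now \eqref{rep}, \eqref{rep2} and the Cram\'er--Wold device prove \eqref{main}.

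\emph{Step 4: the special cases.} Let $\cI_0=\diag(m,d/2)$. If $k_{\min}\to\infty$, then $\kappa\to0$, and $\cI_0^{-1/2}\cI\cI_0^{-1/2}\to I_2$ by \eqref{elem}. Every limit point of $\cI_0^{1/2}\cI^{-1/2}$ is orthogonal, and the normalized bias is tight. So $\cI_0$ may replace $\cI$.

If $k_{\min}\lambda_{\min}\to\infty$, then $k_{\min}\to\infty$, $\|tD^{1/2}\Sigma^{-1}D^{1/2}-I\|\to0$ and $\max_jk_j\nu_j\to0$. Hence $m\sim m_0/t$, $d\sim J/t^2$ and $\|\varepsilon\|_*=O_P(1)$. The entries of $h$ are $\ip\one\varepsilon/t+o_P(\sqrt{m_0})$ and $\ip V\varepsilon/t^2+o_P(\sqrt J)$. This gives \eqref{MY}. \qed

\subsection{Proof of Theorem \ref{T3}}

The likelihood equations will be expanded for fixed data, so that no independence is needed. We begin with a one-dimensional estimate.

\begin{lemma}\label{L2}
Let $x_n$ have density $e^{-\Phi_n}$ on $\R$, where $k_ne^x\le\Phi_n''(x)\le k_n(e^x+\epsilon_n)$, $k_n\to\infty$ and $\epsilon_n\to0$. If $e_n=Ee^{x_n}\in[1/2,3/2]$, then
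\[
Ex_n=\log e_n-\frac{1+o(1)}{2k_ne_n},\qquad Ee^{-x_n}=\frac{1+o(1)}{e_n}.
\]
\end{lemma}

\begin{proof}
Replacing $x_n$ by $x_n-\log e_n$ and $k_n$ by $k_ne_n$, we may assume that $e_n=1$. By (F2), $\Var e^{x_n}\le1/k_n$. Thus $y_n=\sqrt{k_n}x_n$ is tight. A tight family of log-concave laws has uniformly exponential tails (Borell 1974), so $Ee^{-x_n}\to1$.

On compact intervals, the density of $y_n$ is proportional to $\exp\{a_ny-y^2/2+o(1)\}$ for some $a_n$. Tightness forces $a_n$ to be bounded, so every weak limit has the form $N(a,1)$. Along a corresponding subsequence, the exponential tails give
\[
-k_nEx_n=k_nE\psi(x_n)\to(1+a^2)/2 .
\]
It follows that $a=\lim Ey_n=0$. Hence $k_nEx_n\to-1/2$.
\end{proof}

\emph{Step 1: reduction to fixed data.} The coordinates of $D^{-1}V$ are centered normal with variances at most $t/\lambda_{\min}$. Also $k_{\min}\sqrt{\lambda_{\min}}\ge\sqrt J/\varrho$. So $|K^{-1}D^{-1}V|_\infty=o_P(1)$. We may therefore work on events of probability arbitrarily close to one on which $\varrho\le C$ and
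\[
\big|\|V\|_*^2/J-t\big|\le\epsilon_J,\qquad
\|z\|_*+\frac{|\ip\one V|}{\sqrt{m_0}}\le\epsilon_J\sqrt J,\qquad
|K^{-1}D^{-1}V|_\infty\le\epsilon_J .
\]
Here $\epsilon_J\to0$ is nonrandom, and $\epsilon_J\sqrt J\to\infty$. Write $|w|_K^2=w^\top Kw$. For every vector $w$,
\begin{equation}\label{norms}
\|w\|_*+|w|_\infty\le CJ^{-1/4}|w|_K,\quad
|K^{-1}D^{-1}w|_K\le CJ^{-1/4}\|w\|_*,\quad |K^{-1}\one|_K\le CJ^{1/4}.
\end{equation}
Consider $(\mu',t')\in\Theta$ with $\sqrt{m_0}|\mu'-\mu|\le2\epsilon_J\sqrt J$. Put $y=X-\mu'\one$, so that $\|y-V\|_*=o(\sqrt J)$. The bounds in Step 2 are uniform over these data and parameters.

\emph{Step 2: moments of the integrand.} For $0\le\rho\le1$, let $x\in\R^J$ have density proportional to
\[
\exp\Big\{-\sum_jk_j\psi(x_j)-\frac{\rho}{2t'}\|y-x\|_*^2\Big\}.
\]
Denote its mean by $\bar x$ and its covariance matrix by $\Omega$, and put $r_j=Ee^{x_j}-1$. The gradient of the log-density has mean zero, so
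\begin{equation}\label{fix}
r=\rho K^{-1}(t'D)^{-1}(y-\bar x).
\end{equation}
By (F3), the negative log-density of $x_j$ is $k_j\psi$ plus a convex function. The second derivative of that function equals $\rho(D^{-1})_{jj}/t'$ minus a variance, so it is at most $Ck_j/\sqrt J$. Thus Lemma \ref{L2} applies whenever $|r|_\infty\le1/2$. Its error terms are uniform, because the lemma holds along every sequence.

Suppose that $|r|_\infty\le1/2$. Lemma \ref{L2}, \eqref{norms} and \eqref{fix} give
\[
|\bar x|_K\le C|r|_K+CJ^{1/4},\qquad |r|_K\le CJ^{1/4}+CJ^{-1/2}|\bar x|_K .
\]
Hence $|r|_K=O(J^{1/4})$ and $\|\bar x\|_*=O(1)$. Using \eqref{fix} again,
\[
|r|_\infty\le C\epsilon_J+CJ^{-1/2}\|y-V-\bar x\|_*=o(1).
\]
The vector $r$ is continuous in $\rho$ and vanishes at $\rho=0$. For large $J$, its maximum norm can therefore never reach $1/2$, and all these bounds hold at $\rho=1$.

Take $\rho=1$. Lemma \ref{L2} now gives $\bar x_j=r_j-1/(2k_j)+o(|r_j|+1/k_j)$. By \eqref{norms} and \eqref{fix},
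\begin{equation}\label{pm}
\big\|\bar x-K^{-1}(t'D)^{-1}V+\tfrac12K^{-1}\one\big\|_*=o(1).
\end{equation}
The Cram\'er--Rao inequality for a location family and (F2) give, respectively,
\[
\{K\diag(1+r_j)+(t'D)^{-1}\}^{-1}\le\Omega\le K^{-1}\diag(Ee^{-x_j}).
\]
So $\|K^{1/2}\Omega K^{1/2}-I\|\to0$. Since $\tr(D^{-1}K^{-1})\le C\sqrt J$,
\begin{equation}\label{pv}
\tr(D^{-1}\Omega)=\tr(D^{-1}K^{-1})+o(\sqrt J).
\end{equation}

\emph{Step 3: proof of (i).} Substituting $v=y-x$ in \eqref{lik} and differentiating gives
\[
t'\,\partial_{\mu'}\log L=\ip\one{y-\bar x},\qquad
2t'^2\,\partial_{t'}\log L=\|y-\bar x\|_*^2+\tr(D^{-1}\Omega)-Jt' .
\]
For each $t'$, the first expression is positive at the left end of the interval considered for $\mu'$ and negative at its right end. By (F3), $\log L$ is concave in $\mu'$. Thus $\hat\mu$ lies inside that interval.

There the second expression equals $J\{t-t'+o(1)\}$. It is positive at $t_-$ and negative at $t_+$. Hence both derivatives vanish at $\hat\theta$, and $\hat\sigma^2\to t$. Since $\|K^{-1}D^{-1}V\|_*=O(1)$, we may replace $t'=\hat\sigma^2$ by $t$ in \eqref{pm}. At $\hat\theta$, this gives
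\[
\|y-\bar x-\tilde V+(\hat\mu-\mu)\one\|_*=o(1).
\]
Insert this and \eqref{pv} in the two likelihood equations. As $\|\tilde V\|_*=O(\sqrt J)$, part (i) follows.

\emph{Step 4: proof of (ii).} The bounds \eqref{hill} and \eqref{zeta} do not use (C5). With probability tending to one, $z_j-Z_j-\varepsilon_j=\log(1+\zeta_j/\bar E_j)$ for all $j$. The right-hand side has second moment at most $C\delta_j^2/k_j$, by H\"older's inequality and $k_{\min}\to\infty$. Therefore $\|z-Z-\varepsilon\|_*=o_P(1)$. Also $\|EZ+K^{-1}\one/2\|_*\to0$. With $F=K^{-1}(tD)^{-1}V$, we obtain
\[
\|\tilde V-(V+\tilde Z+\varepsilon-F)\|_*=o_P(1).
\]
Since $\Sigma\le CD$, condition (C3) gives $\|\varepsilon\|_*=O_P(1)$. Further, $E\|\tilde Z\|_*^2\le2\varrho\sqrt J$. The independence of $V$ and $Z$ then gives $\ip V{\tilde Z}=O_P(J^{1/4})$.

The matrix $D^{-1/2}K^{-1}D^{-1/2}$ has operator norm at most $\varrho/\sqrt J$ and Frobenius norm at most $\varrho$. The variance formulas for Gaussian linear and quadratic forms yield
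\[
\|F\|_*=O_P(1),\qquad \ip\one F=o_P(\sqrt{m_0}),\qquad \ip VF=\tr(D^{-1}K^{-1})+O_P(1).
\]
Substitution in (i) gives
\begin{align*}
\sqrt{m_0}(\hat\mu-\mu)&=\ip\one V/\sqrt{m_0}+h_\mu+\Delta_\mu+o_P(1),\\
\sqrt J(\hat\sigma^2-t)&=(\|V\|_*^2-Jt)/\sqrt J+h_{\sigma^2}+\Delta_{\sigma^2}+o_P(1).
\end{align*}
After a rotation, the two leading terms are $\sqrt t\,N_1$ and $tJ^{-1/2}\sum_j(N_j^2-1)$, with independent standard normal $N_j$. They converge jointly to $N(0,\diag(t,2t^2))$.

The two moment bounds follow from $0\le\Delta_\mu^2\le\|\tilde Z\|_*^2$, $\tr(D^{-1}K^{-1})\le\varrho\sqrt J$ and $\Cov Z\le(2\lambda_Z/k_{\min})I$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Blachman, N. M. (1965). The convolution inequality for entropy powers. \emph{IEEE Trans. Inform. Theory} 11, 267--271.

Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 239--252.

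Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 366--389.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 233--248.

Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

Chen, H.-S., Simpson, D. G. and Ying, Z. (2000). Infill asymptotics for a stochastic process model with measurement error. \emph{Statist. Sinica} 10, 141--156.

Chen, L. and Zhou, C. (2024). High-dimensional inference for extreme value indices. arXiv:2407.20491.

Daouia, A., Padoan, S. A. and Stupfler, G. (2024). Optimal weighted pooling for inference about the tail index and extreme quantiles. \emph{Bernoulli} 30, 1287--1312.

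Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: an application of James--Stein procedures to census data. \emph{J. Amer. Statist. Assoc.} 74, 269--277.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} 3, 1163--1174.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

Jiang, J. (2025). Asymptotic distribution of maximum likelihood estimator in generalized linear mixed models with crossed random effects. \emph{Ann. Statist.} 53, 1298--1318.

Jiang, J., Wand, M. P. and Bhaskaran, A. (2022). Usable and precise asymptotics for generalized linear mixed model analysis and design. \emph{J. R. Stat. Soc. B} 84, 55--82.

\emph{Local asymptotic normality for partially observed fractional stochastic volatility models with non-Gaussian noise} (2026). Preprint, arXiv:2612.36936.

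Maestrini, L., Bhaskaran, A. and Wand, M. P. (2024). Second term improvement to generalized linear mixed model asymptotics. \emph{Biometrika}, doi:10.1093/biomet/asad072.

Momoki, K. and Yoshida, T. (2025). Mixed effects models for extreme value index regression. arXiv:2305.05106.

Momoki, K. and Yoshida, T. (2026). Small area estimation of dependent extreme value indices. arXiv:2601.03647.

Nie, L. (2007). Convergence rate of MLE in generalized linear and nonlinear mixed-effects models: theory and applications. \emph{J. Statist. Plann. Inference} 137, 1787--1804.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

Sabel, T. and Schmidt-Hieber, J. (2014). Asymptotically efficient estimation of a scale parameter in Gaussian time series and closed-form expressions for the Fisher information. \emph{Bernoulli} 20, 747--774.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Inform. Control} 2, 101--112.

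Sweeting, T. J. (1980). Uniform asymptotic normality of the maximum likelihood estimator. \emph{Ann. Statist.} 8, 1375--1381.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\endgroup
\end{document}
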